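# Size–Accuracy Trade-offs for Graphical Representations of Dynamic Pricing with General Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Gupta, Kalas and Perakis solve multi-period pricing with $Q$ prices, horizon $T$ and memory $m$ as a longest path problem in a layered graph. We ask how much smaller a representation can be if it only has to guarantee a fraction $\rho$ of the optimal profit. We consider arbitrary nonnegative demand and all linear programs whose constraints do not depend on the demand. For any fixed pattern of price interactions, as $Q\to\infty$, we determine the best guarantee at size $O(Q^k)$ for every $k$ at least the number of prices in a demand function. It is attained by discarding some profit terms and solving the rest exactly, and any improvement needs size $\Omega((Q/\log Q)^{k+1})$. For $n$ items, the optimal exponent of $Q$ lies between $1+\rho nm(1-m/T)$ and $n+m\lceil\rho n\rceil$. For one item on a wrap-around horizon with $T\ge 2m+1$, it is exactly $2m+1-\min\{m,\lfloor(1-\rho)T\rfloor\}$. We also find the optimal exponents for a fixed ladder with long memory and a no-touch rule, and for a two-price reference price model with smoothing parameter below $1/2$ and time-dependent reference effects. The results are unconditional and concern size, not running time.

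*Key words:* Dynamic Pricing, Layered Graph, Extended Formulations, Treewidth, Reference Price Model

## 1. Introduction

A promotion changes the sales of other items this week and the sales of the promoted item in later weeks. Cohen et al. (2020), henceforth CGKP, handle both effects by storing recent prices in the nodes of a layered graph. Their method accepts any demand function, and the graph also yields a linear program. Its drawback is size. The graph has $O(TQ^{m+1})$ arcs for one item and $O(TQ^{n(m+1)})$ arcs for $n$ items, although the demand of each item involves only $n+m$ prices.

Demand is estimated with error, so a retailer might give up some profit in return for a smaller model. NP-hardness does not say what such an exchange can achieve. This leads to our question: *how large must a graph, or any linear program, be in order to guarantee a given fraction of the optimal profit?*

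### 1.1. Contributions

Unless stated otherwise, demand is arbitrary and nonnegative, $n,m,T$ are fixed, and $Q\to\infty$.

- *The best guarantee at each size.* We show that the best guarantee of a linear program of size $O(Q^k)$ equals an explicit combinatorial quantity $\rho_k$, provided each demand involves at most $k$ prices. Exceeding $\rho_k$ by any fixed amount costs almost a full factor of $Q$ (Theorem 1).

- *Multiple items.* When $n$, $m$ and $T/m$ are large, a fraction $\rho$ of the profit costs essentially a fraction $\rho$ of the exponent of CGKP. Ignoring the profit of all but $\lceil\rho n\rceil$ items is then nearly optimal (Theorem 2).

- *End-of-horizon effects.* CGKP state that their graph keeps size $O(TQ^{m+1})$ when the last prices affect the first periods. For $T\ge2m+1$, we show that no linear program of that size guarantees more than $1-m/T$. Each further factor of $Q$ adds exactly $1/T$ (Theorem 3).

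- *No-touch rules and reference prices.* For a fixed ladder and growing memory, we find the base and the exponent under a no-touch rule. This corrects a second entry in Table 1 of CGKP (Theorem 4). For two prices, smoothing parameter $\theta<1/2$ and time-dependent reference effects, we find the optimal dependence on the additive error (Theorem 5).

### 1.2. Literature Review

Cohen et al. (2017) analyze one particular linear approximation of promotion planning. Cohen-Hillel et al. (2023) give hardness results and a compact dynamic program for peak-end demand. CGKP prove NP-hardness when the memory is of the order of the horizon. These results do not bound the size of all approximate formulations. Our section and table numbers for CGKP refer to their preprint.

Lower bounds on linear programs go back to Yannakakis (1991), and we use the model of Chan et al. (2016) and Braun et al. (2015). Bounded treewidth gives small exact formulations (Wainwright and Jordan 2004, Kolman and Koutecký 2015). Aboulker et al. (2019) prove a converse for minor-closed classes, up to a constant factor in the exponent. Komarath et al. (2020) obtain sharp treewidth and pathwidth exponents for exact computation by monotone circuits and branching programs. Our bounds have sharp exponents, cover all linear programs, and allow approximation.

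The algorithmic half of Theorem 1 is the shifting technique of Baker (1994), in the fractional form of Dvořák (2016). Romero et al. (2021) show that Sherali–Adams relaxations give approximation schemes on the corresponding graph classes. To our knowledge, it was not known that this technique gives exactly the best guarantee of any linear program at each size.

Our proof borrows two tools. Parity systems that are locally but not globally consistent come from Tseitin (1968), and Atserias et al. (2007) relate local consistency to treewidth. The passage from local consistency to arbitrary linear programs is the entropy and random restriction argument of Chan et al. (2016); see also Lee et al. (2015). We add a construction that superimposes one parity system for every set of profit terms that is too wide to solve, and we compute the resulting thresholds for pricing.

Lincoln et al. (2018) derive running time bounds for shortest cycles from a weighted clique hypothesis, which Alman and Vassilevska Williams (2026) have since refuted. Our bounds need no hypothesis, but they do not restrict algorithms that use algebraic cancellation.

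**Structure of the paper.** Section 2 defines the model and Section 3 proves the general theorem. Sections 4, 5 and 6 treat multiple items, wrap-around horizons and reference prices. Section 7 concludes. Two proofs are in the Appendix.

## 2. Model and Assumptions

Let $V$ be a finite set of price variables, each taking one of $Q$ values above cost. A *calendar* $p$ assigns a price to every variable. Let $E$ be an indexed family of subsets of $V$, called *scopes*. An instance $\pi$ consists of a nonnegative table $\pi_e$ for each scope, and
$$\Pi_\pi(p)=\sum_{e\in E}\pi_e(p_e),\qquad \mathrm{OPT}(\pi)=\max_{p\text{ feasible}}\Pi_\pi(p).$$
Each table is a margin times a demand. Arbitrary nonnegative demand therefore gives arbitrary nonnegative tables.

### 2.1. Horizons and Business Rules

1. *Single item.* Here $V=[T]$ and the scopes are the windows $W_t=\{t-m,\dots,t\}$. On an *open* horizon, prices before period 1 are fixed. On a *cyclic* horizon, indices are read modulo $T$, as in the end-of-horizon model of CGKP (Section 3.2).

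2. *Multiple items.* Here $V=[n]\times[T]$ and the horizon is open. As in CGKP (Section 5), the demand for item $i$ depends on all current prices and on its own past prices:
$$e_{i,t}=\{(j,t):j\in[n]\}\cup\{(i,t-\ell):1\le \ell\le m,\ \ell<t\}.$$

3. *No-touch rule.* Any two price changes must be more than $S$ periods apart. We impose this rule only in Theorem 4. Elsewhere every calendar is feasible.

### 2.2. Formulations

**Definition 1.** A *formulation* with guarantee $\rho\in(0,1]$ and tolerance $\eta\ge0$ consists of a polyhedron $P$, a point $y_p\in P$ for each feasible calendar, and an affine function $w_\pi$ for each instance, such that
$$|w_\pi(y_p)-\Pi_\pi(p)|\le\eta,\qquad \max_{y\in P}w_\pi(y)\le \mathrm{OPT}(\pi)/\rho+\eta .$$
Its *size* is the number of inequalities describing $P$; equations are free. The tolerance is zero unless we say otherwise.

The polyhedron may depend on the scopes, the ladder and the rules, but not on the instance. The objective may depend on the instance in any way. The unit flow polytope of a layered graph is an example, with one inequality per arc.

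**Lemma 1.** *Consider a formulation of size $R$.*

*(a) If $\max_P w_\pi\le C$ for all $\pi$ in some class, then on that class $C-w_\pi(y_p)=\sum_{j=0}^R\varphi_j(\pi)\psi_j(p)$ for some nonnegative functions $\varphi_j,\psi_j$.*

*(b) If $\eta=0$ and feasible calendars have $r$ distinct restrictions to some scope, then $R\ge r-2$.*

*Proof.* By Farkas' lemma, $C-w_\pi$ is, on $P$, a nonnegative combination of the constant 1 and the $R$ slacks. This proves (a). For (b), take the $r$ instances that pay 1 for one of the restrictions and nothing otherwise. Their profit matrix contains an $r\times r$ identity matrix. By (a) with $C=1/\rho$, its rank is at most $R+2$. □

## 3. The Best Guarantee at Each Size

For $F\subseteq E$, let $G_F$ be the graph on $V$ that joins two variables when they share a scope in $F$. The *width* of $F$ is the treewidth of $G_F$ plus one. It is the smallest possible size of the largest bag in a tree decomposition of $G_F$. Let $\mathcal F_k$ contain the sets $F$ of width at most $k$, and define
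$$\rho_k=\max_{\nu}\min_{e\in E}\Pr_{F\sim\nu}(e\in F)=\min_{\alpha}\max_{F\in\mathcal F_k}\alpha(F).\tag{1}$$
Here $\nu$ ranges over distributions on $\mathcal F_k$ and $\alpha$ over distributions on $E$. The equality is the minimax theorem.

**Theorem 1.** *Fix $V$, $E$ and $k\ge\max_e|e|$, and let $Q\to\infty$.*

*(a) There is a formulation with guarantee $\rho_k$ and size $O(Q^k)$.*

*(b) For each $\rho\in(\rho_k,1]$ there is $\eta_0>0$, independent of $Q$, such that every formulation with guarantee $\rho$ and tolerance at most $\eta_0$ has size $\Omega((Q/\log Q)^{k+1})$. This holds even if it only has to handle instances with $0\le\Pi_\pi\le1$.*

### 3.1. Constructing the formulation

*Proof of Theorem 1(a).* Let $\nu$ be optimal in (1). For each $F$ in its support, fix a tree decomposition of $G_F$ with bags of size at most $k$. Every $e\in F$ is a clique, so it lies in a bag.

The variables are a distribution $\mu_e$ on the price patterns of each scope, and a distribution on the patterns of each bag. Within each decomposition, we require adjacent bags to have equal marginals on their intersection. For $e\in F$, we also require a bag containing $e$ to have marginal $\mu_e$. The objective is $w_\pi=\sum_e\mathbb E_{\mu_e}\pi_e$, and calendars correspond to point masses. There are $O(Q^k)$ nonnegativity constraints.

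Consistent marginals on a tree decomposition extend to a distribution on calendars, by sampling the bags outward from a root. Since the tables are nonnegative, $\sum_{e\in F}\mathbb E_{\mu_e}\pi_e\le\mathrm{OPT}(\pi)$. Averaging over $F\sim\nu$ gives $\rho_kw_\pi\le \mathrm{OPT}(\pi)$. □

Solving each $F$ by dynamic programming also produces a calendar with profit at least $\rho_k\mathrm{OPT}$.

### 3.2. An instance that looks perfect locally

Let $\alpha$ be optimal in (1). Unlabeled expectations below are uniform.

**Lemma 2.** *There are a finite alphabet $\Sigma$, functions $f_e:\Sigma^e\to\{0,1\}$ and a function $D:\Sigma^V\to\mathbb R$ such that $f=\sum_e\alpha_ef_e$ satisfies:*

*(i) $f(z)\le\rho_k$ for every $z\in\Sigma^V$;*

*(ii) $\mathbb E[D]=\mathbb E[Df]=1$;*

*(iii) $\mathbb E[Dg]\ge0$ for every $g\ge0$ that depends on at most $k$ coordinates.*

We use the following theorem of Seymour and Thomas (1993). If a graph $G$ has treewidth at least $k$, there is a map $\beta$ that assigns to each vertex set $X$ with $|X|\le k$ a component $\beta(X)$ of $G-X$, such that $\beta(X)\subseteq\beta(X')$ whenever $X'\subseteq X$.

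*Proof.* Let $\mathcal B$ be the family of all $F\subseteq E$ of width greater than $k$. For each $F\in\mathcal B$, fix such a map $\beta_F$ for $G_F$. Put $C_F=\beta_F(\emptyset)$ and choose a root $o_F\in C_F$. The component $C_F$ has at least two vertices.

Let $\Sigma=\{0,1\}^{\mathcal B\times V}$, so that variable $u$ holds bits $z_u(F,v)$. The *system of $F$* consists of the equations
$$z_u(F,v)=z_v(F,u)\quad\text{for each edge }uv\text{ of }C_F,$$
$$\sum_{v:\,uv\in G_F}z_u(F,v)\equiv\mathbf 1[u=o_F]\pmod 2\quad\text{for each }u\in C_F.$$
This system has no solution, because the sum of the parity equations counts each edge twice. Set $f_e(z)=1$ if and only if, for every $F\in\mathcal B$ with $e\in F$, all equations of the system of $F$ whose variables lie in $e$ hold.

To prove (i), let $F=\{e:f_e(z)=1\}$. Suppose $F\in\mathcal B$. Every vertex and every edge of $C_F$ lies in a scope of $F$, so $z$ solves the system of $F$, which is impossible. Hence $F\in\mathcal F_k$ and $f(z)=\alpha(F)\le\rho_k$.

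We next build consistent local distributions. Fix $F\in\mathcal B$ and $v\in C_F$. Consider the assignments of bits to the edges of $C_F$ whose parity at each $u$ is $\mathbf 1[u=o_F]+\mathbf 1[u=v]$ modulo 2. The indicator of a path from $o_F$ to $v$ is one such assignment. Choose one uniformly, copy each edge bit to both endpoints, and set the other bits indexed by $F$ to zero. Call the resulting law $\gamma_{F,v}$. It satisfies every equation of the system except the parity equation at $v$.

For $|X|\le k$, let $\mu_{F,X}$ be the marginal of $\gamma_{F,v}$ on $X$, where $v\in\beta_F(X)$. This does not depend on $v$. Indeed, flipping the bits along a path from $v$ to $v'$ inside $\beta_F(X)$ maps $\gamma_{F,v}$ to $\gamma_{F,v'}$ and changes no edge incident to $X$. If $X'\subseteq X$, the same $v$ serves for both sets, so $\mu_{F,X'}$ is a marginal of $\mu_{F,X}$.

Let $\mu_X$ be the product of the $\mu_{F,X}$ over $F\in\mathcal B$. These distributions are again consistent. Since $\beta_F(e)$ avoids $e$, we have $f_e=1$ almost surely under $\mu_e$.

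Finally, view $\Sigma^V$ as a vector space over $\mathbb F_2$. Put $D=\sum_\chi(\mathbb E_{\mu_{X(\chi)}}\chi)\,\chi$, where $\chi$ ranges over the characters whose set $X(\chi)$ of relevant variables has size at most $k$. By orthonormality and consistency, $\mathbb E[Dg]=\mathbb E_{\mu_X}g$ whenever $g$ depends only on $X$ and $|X|\le k$. This gives (ii) and (iii). □

### 3.3. Lower bound for all formulations

The next lemma is a form of the entropy argument of Chan et al. (2016). Densities and $L^1$ norms are relative to the uniform distribution.

**Lemma 3.** *Let $I$ be finite, let $\varphi\le K$ be a probability density on $\Sigma^I$, and let $\delta>0$ and $N\ge1$. There is a set $J\subseteq I$ with $|J|\le N\delta^{-2}\ln K$ such that, for every $A\subseteq I$ with $|A|\le N$, the marginal densities of $\varphi$ on $A$ and on $A\cap J$ are within $\sqrt2\,\delta$ in $L^1(\Sigma^A)$.*

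*Proof.* Let $\Phi(J)$ be the relative entropy of the marginal on $J$ with respect to the uniform distribution. Then $0\le\Phi(J)\le\ln K$. Start from $J=\emptyset$. While some set of at most $N$ coordinates increases $\Phi$ by at least $\delta^2$, add it to $J$. The final set has the stated size.

By the chain rule, $\Phi(J\cup A)-\Phi(J)$ is the relative entropy of the marginal on $J\cup A$ with respect to the marginal on $J$ extended uniformly. It is less than $\delta^2$. Apply Pinsker's inequality and then marginalize to $A$. □

*Proof of Theorem 1(b).* Take $\Sigma,f,D$ from Lemma 2, and put
$$N=|V|,\qquad B=\|D\|_\infty\ge1,\qquad \eta_0=\delta=\frac{1-\rho_k/\rho}{8B}.$$
Identify the ladder with $[Q]$. For $a\in\Sigma^{V\times[Q]}$ and a calendar $p$, write $a(p)=(a_{u,p_u})_{u\in V}$. Each $a$ defines an instance with tables $\pi_e(p_e)=\alpha_ef_e(a(p)_e)$. Its profit is $f(a(p))$, so its optimum is at most $\rho_k$.

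Consider a formulation of size $R$ and tolerance $\eta\le\delta$. We may assume $R\le Q^{k+1}$. With $C=\rho_k/\rho+\eta$, Lemma 1(a) gives
$$M(a,p):=C-w_a(y_p)=\sum_{j=0}^R\varphi_j(a)\psi_j(p).$$
We have $|M(a,p)-C+f(a(p))|\le\eta$, and hence $0\le M\le2$. Discard the $\varphi_j$ that vanish identically and rescale the others to have mean 1. Then $\sum_j\psi_j(p)=\mathbb E_aM(a,p)\le2$.

For fixed $p$ and uniform $a$, the vector $a(p)$ is uniform on $\Sigma^V$. By Lemma 2(ii), every $p$ therefore satisfies
$$\mathbb E_a[D(a(p))M(a,p)]\le C-1+\eta B\le-6B\delta.\tag{2}$$

Call $j$ *light* if $\max_p\psi_j(p)<\delta/(R+1)$, and *heavy* otherwise. For heavy $j$, the bound $M\le2$ gives $\varphi_j\le2(R+1)/\delta$. Lemma 3 then provides a set $J_j\subseteq V\times[Q]$ with
$$|J_j|\le L:=N\delta^{-2}\ln\bigl(2(R+1)/\delta\bigr)=O(\log Q).$$

Suppose some calendar $p$ has the property that $A_p=\{(u,p_u):u\in V\}$ meets each $J_j$ in at most $k$ elements. For heavy $j$, the marginal of $\varphi_j$ on $A_p$ is then within $\sqrt2\delta$ of a nonnegative function of at most $k$ coordinates. Lemma 2(iii) gives $\mathbb E_a[D(a(p))\varphi_j(a)]\ge-\sqrt2B\delta$. So the heavy terms contribute at least $-2\sqrt2B\delta$ to the left side of (2). The light terms contribute at least $-B\delta$. The total exceeds $-4B\delta$, which contradicts (2).

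Thus every $A_p$ meets some $J_j$ in at least $k+1$ elements. For uniform $p$ and fixed $j$, the events $(u,p_u)\in J_j$ are independent, and each has probability at most $L/Q$. A union bound gives
$$1\le(R+1)\,2^N(L/Q)^{k+1},$$
which proves the claim. □

**Remark 1.** The bound also covers heuristics that omit calendars or profit terms, provided their weights are linear in the tables. Suppose $\max_{y\in P}\langle\pi,\Lambda(y)\rangle$ lies between $\rho\,\mathrm{OPT}(\pi)$ and $\mathrm{OPT}(\pi)$ for all $\pi\ge0$, where $\Lambda$ is affine. Let $\xi_p$ be the incidence vector of the table entries used by $p$. Then $\rho\xi_p\le\Lambda(y)$ for some $y\in P$. Otherwise a separating hyperplane would give an instance $\pi\ge0$ of value below $\rho\Pi_\pi(p)$. Hence $\{(y,\xi):y\in P,\ \rho\xi\le\Lambda(y)\}$, with objective $\langle\pi,\xi\rangle$, is a formulation with guarantee $\rho$. It has only $O(Q^k)$ additional inequalities.

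## 4. Multiple Items

The graph of CGKP for $n$ items has exponent $n(m+1)$. We show that, up to lower-order terms, the exponent can fall only in proportion to the guarantee.

**Theorem 2.** *Fix $n,m\ge1$, $T>m$ and $\rho\in(0,1]$. As $Q\to\infty$, the smallest formulation with guarantee $\rho$ for the multi-item problem has size*
$$O\bigl(Q^{\,n+m\lceil\rho n\rceil}\bigr)\qquad\text{and}\qquad\Omega\bigl((Q/\log Q)^{\,1+\rho nm(1-m/T)}\bigr).$$

*Proof.* Choose $j=\lceil\rho n\rceil$ items uniformly and keep only their scopes. For period $t$, form a bag from all $n$ current prices and the last $m$ prices of each chosen item. These bags form a path decomposition. Hence $\rho_{n+jm}\ge j/n\ge\rho$, and Theorem 1(a) gives the upper bound.

For the lower bound, let $\alpha$ be uniform on the $n(T-m)$ scopes with $t>m$. Such a scope $e_{i,t}$ creates the $nm$ edges
$$\{(i,t-\ell),(i',t)\},\qquad \ell\in[m],\ i'\in[n].$$
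Each of these edges determines its scope: $i$ is the item of the earlier endpoint and $t$ is the period of the later one. A graph of treewidth at most $k-1$ on $nT$ vertices has at most $(k-1)nT$ edges. Thus any $F\in\mathcal F_k$ contains at most $(k-1)T/m$ of these scopes, and
$$\rho_k\le\frac{k-1}{nm(1-m/T)}.\tag{3}$$
Take $k=\lceil\rho nm(1-m/T)\rceil$, so that $\rho_k<\rho$. If $k\ge n+m$, apply Theorem 1(b). Otherwise Lemma 1(b) gives size at least $Q^{n+m}-2\ge Q^{k+1}-2$. □

**Corollary 1.** *Fix $n,m\ge1$ and $T>m$. The best guarantee at size $O(Q^{n+m})$, the size of the demand tables, lies between*
$$\max\Bigl\{\frac1n,\frac1{m+1}\Bigr\}\qquad\text{and}\qquad\Bigl(\frac1n+\frac1m\Bigr)\frac{T}{T-m}.$$

*Proof.* The upper bound follows from (3) and Theorem 1(b). Keeping one random item gives $1/n$. Alternatively, keep all scopes whose period lies in a random residue class modulo $m+1$. Scopes of different kept periods are then disjoint, and scopes of the same period share only the current prices. This family has width $n+m$, which gives $1/(m+1)$. □

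The savings that CGKP obtain from a virtual reference price therefore depend on their restriction of demand. No comparably small formulation approximates general demand well.

## 5. End-of-Horizon Effects

CGKP propose to solve the cyclic problem on a graph with $2T$ layers. The two halves of a path in that graph need not agree. For example, take $m=1$, $T=3$ and two prices, with a profit of 1 for each price change. A cyclic calendar earns at most 2, whereas an alternating path earns 3 every three periods. The next theorem shows that no other construction of the same size can be exact.

### 5.1. Large price ladders

**Theorem 3.** *Fix $m\ge1$, $T\ge2m+1$ and $\rho\in(0,1]$. Put $s=\min\{m,\lfloor(1-\rho)T\rfloor\}$. As $Q\to\infty$, the smallest formulation with guarantee $\rho$ for the cyclic single-item problem has size*
$$O(Q^{2m+1-s})\qquad\text{and}\qquad\Omega\bigl((Q/\log Q)^{2m+1-s}\bigr).$$

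*Proof.* We first show that
$$\rho_{2m+1-j}=1-j/T\qquad(0\le j\le m).\tag{4}$$

Discard $W_1,\dots,W_j$ and let $K$ be the set of the last $m-j$ periods. The bags
$$K\cup\{t-m,\dots,t\},\qquad m+1\le t\le T,\tag{5}$$
form a path decomposition of the remaining windows. In particular, $W_{j+1},\dots,W_m$ all lie in the first bag. Each bag has at most $2m+1-j$ elements. A uniform rotation of this construction keeps every window with probability $1-j/T$.

Conversely, suppose $F$ omits $i<j$ windows. Period $u$ lies in $W_u,\dots,W_{u+m}$. The first and last of these that belong to $F$ have indices at least $m-i$ apart. Because $T\ge2m+1$, their union contains at least $2m+1-i$ distinct periods. Thus $G_F$ has minimum degree at least $2m-i\ge2m+1-j$. Treewidth is at least the minimum degree, so $F\notin\mathcal F_{2m+1-j}$. Taking $\alpha$ uniform in (1) proves (4).

Since $\rho\le1-s/T$, Theorem 1(a) gives the upper bound. If $s<m$, then $\rho>1-(s+1)/T=\rho_{2m-s}$ and $2m-s\ge m+1$, so Theorem 1(b) applies. If $s=m$, use Lemma 1(b). □

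For a quarter of 13 weeks and memory 4, the sizes $Q^5,Q^6,\dots,Q^9$ give best guarantees of exactly $9/13,10/13,\dots,1$.

### 5.2. Fixed ladders and no-touch constraints

The same trade-off holds when the ladder is fixed and the memory grows. Let $\lambda>1$ solve
$$\lambda^{S+1}=\lambda^S+Q-1.$$
Without a no-touch rule, $S=0$ and $\lambda=Q$.

**Theorem 4.** *Fix $Q\ge2$, $S\ge0$, $\kappa\ge2$ and $\rho\in(0,1]$. Let $m\to\infty$ with $T\ge2m+1$ and $T/m\to\kappa$. Under the no-touch rule, the smallest formulation with guarantee $\rho$ for a single item has size $\lambda^{(1+o(1))m}$ on the open horizon. On the cyclic horizon it has size*
$$\lambda^{(\max\{1,\;2-\kappa(1-\rho)\}+o(1))\,m}.$$

The proof is in Appendix A. Table 1 of CGKP gives the base $Q^{1/S}$ for the open horizon. That count records the prices in a window but not the times at which they change. For $Q=2$ and $S=4$, the correct base is $\lambda\approx1.325$, whereas $2^{1/4}\approx1.189$.

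## 6. Reference Price Model

We now restrict demand. Fix two prices $q^0>q^1$, a cost $c\in[0,q^1)$, and constants $G>0$ and $\theta\in(0,1/2)$. Demand is nonnegative and has the form
$$d_t=f_t(p_t)+g_t(p_t-r_t),\qquad r_t=(1-\theta)\sum_{\ell\ge1}\theta^{\ell-1}p_{t-\ell}.$$
Each $g_t$ is nonincreasing and $G$-Lipschitz. It may depend on $t$, as in Section 5.1 of CGKP. Prices before period 1 equal $q^0$ on the open horizon and repeat periodically on the cyclic horizon.

**Theorem 5.** *Let $d_\theta=\ln2/\ln(1/\theta)$ and $T=\lceil3\log_{1/\theta}(1/\varepsilon)\rceil$. As $\varepsilon\to0$, the smallest formulation for this demand class with guarantee 1 and tolerance $\varepsilon$ has size $\varepsilon^{-d_\theta+o(1)}$ on the open horizon and $\varepsilon^{-2d_\theta+o(1)}$ on the cyclic horizon.*

The proof is in Appendix B. The uniform grid of CGKP has size $\varepsilon^{-1+o(1)}$ on the open horizon. Since $d_\theta\to1$ as $\theta\to1/2$, the exponent 1 cannot be lowered uniformly in $\theta$. On the cyclic horizon it is unattainable once $\theta>1/4$. At $\theta=0.4$, the value in their experiments, the two optimal exponents are about $0.76$ and $1.51$.

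## 7. Conclusion

For general demand and a large ladder, the best way to shrink a linear formulation is to discard profit terms and solve the rest exactly. With many items, long memory and a longer horizon, the guarantee is essentially proportional to the exponent retained. On a cyclic horizon, each factor of $Q$ recovers one period.

The bounds are asymptotic, and the constants from Lemma 2 are very large. The hard instances in Theorems 1–4 are also not monotone in prices. Whether the same trade-offs hold for log-log demand remains open.

## A. Proof of Theorem 4

**Counting patterns.** Call a price word *solid* if each of its maximal constant runs has length at least $S+1$. Let $A_\ell$ count the solid words of length $\ell$. Then $A_\ell=0$ for $1\le\ell\le S$ and $A_{S+1}=Q$. Distinguishing whether the last run is longer than $S+1$ gives
$$A_\ell=A_{\ell-1}+(Q-1)A_{\ell-S-1}\qquad(\ell\ge S+2).$$
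So $A_\ell$ is nondecreasing, and induction gives $A_\ell=\Theta(\lambda^\ell)$.

Any concatenation of solid words is feasible, also cyclically. Conversely, a segment of a feasible calendar becomes solid when its first and last prices are each repeated $S$ more times. Hence feasible calendars have $\Theta(\lambda^\ell)$ patterns on $\ell$ consecutive periods. By Lemma 1(b), every formulation has size $\Omega(\lambda^m)$ on either horizon.

**Upper bounds.** Use the construction of Section 3.1, allowing in each bag and scope only the patterns that occur in feasible calendars. Any violation of the rule is visible within $S+2$ consecutive periods. If every such interval lies in a bag, the sampled calendars are feasible and the proof of Theorem 1(a) applies.

On the open horizon, take the windows as bags. This gives size $O(T\lambda^{m})$.

On the cyclic horizon, take the $T$ rotations of (5) with $j=\min\{m-S-1,\lfloor(1-\rho)T\rfloor\}$. Since $|K|\ge S+1$, the first bag contains every interval of $S+2$ periods that wraps around. The other intervals lie in the sets $\{t-m,\dots,t\}$. Each bag is a union of two intervals and so has $O(\lambda^{2m+1-j})$ patterns. The guarantee is $1-j/T\ge\rho$ and the size is $O(T^2\lambda^{2m+1-j})$, as required.

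**Cyclic lower bound.** It remains to treat $\rho>1-1/\kappa$. Fix a large integer $N$, and put $M=\lfloor N/\kappa\rfloor-2$ and $s=\lfloor(1-\rho)N\rfloor$. Then $s<M$ and $N\ge2M+1$.

Divide the horizon into $N$ consecutive blocks whose lengths differ by at most one. For large $m$, any $M+1$ consecutive blocks fit in a window, because
$$(M+1)\lceil T/N\rceil\le T/\kappa-T/N+O(1)\le m+1.$$
Let $b=A_{\lfloor T/N\rfloor}=\lambda^{(\kappa/N+o(1))m}$. For each block, choose a map from all its price words to $[b]$ that is already surjective on solid words.

Take any cyclic instance with $N$ periods, memory $M$ and $b$ prices. Charge its $i$th table, evaluated on the decoded blocks, to the last period of block $i$. Give all other periods zero profit. Every calendar now earns the profit of its decoding, and every coarse calendar is the decoding of a feasible calendar. The two optima therefore agree, and any formulation for our problem yields one of the same size, guarantee and tolerance for the coarse problem.

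By Theorem 3, the size is $\Omega((b/\log b)^{2M+1-s})$. Since $2M+1-s\ge2N/\kappa-5-(1-\rho)N$, this is at least
$$\lambda^{(2-\kappa(1-\rho)-5\kappa/N-o(1))m}.\tag{6}$$
Letting $N\to\infty$ completes the proof. □

The bound (6) comes from Theorem 1(b) on a fixed coarse structure. It therefore also holds for tables with values in $[0,1]$ and a positive tolerance that depends on $N$, $\kappa$ and $\rho$ but not on $m$.

## B. Proof of Theorem 5

Write $\Delta=q^0-q^1$.

**Upper bounds.** Replace every price more than $m$ periods old by $q^0$ when computing $r_t$. This changes the total profit by at most $Tq^0G\Delta\theta^m$, which is at most $\varepsilon$ for some $m=(1+o(1))\log_{1/\theta}(1/\varepsilon)$.

The truncated problem has an exact formulation of size $O(T2^{m+1})$ on the open horizon. By (5) with $j=0$, it has one of size $O(T2^{2m+1})$ on the cyclic horizon. No scope is discarded, so the signs of the tables do not matter. Since $2^m=\varepsilon^{-d_\theta+o(1)}$, both upper bounds follow.

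**Embedding general demand.** For a word $w=(p_{t-m},\dots,p_t)$, let $I_w$ be the interval of values of $x_t=p_t-r_t$ obtained as the older prices range over $[q^1,q^0]$. Put $\sigma=\Delta(1-2\theta)\theta^{m-1}$.

Suppose two words have the same current price and their most recent difference is at lag $\ell\le m$. Their intervals are then separated by at least
$$\Delta(1-\theta)\theta^{\ell-1}-\Delta\theta^\ell\ge\sigma.$$
Intervals with different current prices lie on opposite sides of zero, and those of the two constant words contain zero. Hence any two intervals are at least $\sigma$ apart, except those of the two constant words.

Put $\gamma_-=G/2$, $\Gamma=\gamma_-(q^1-c)$ and $\gamma_+=\Gamma/(q^0-c)$. Let $\bar g(x)$ equal $-\gamma_+x$ for $x\ge0$ and $-\gamma_-x$ for $x\le0$. At either price, $(p_t-c)\bar g(x_t)=-\Gamma x_t$.

Now take arbitrary window tables $\pi_t$ with values in $[0,1]$, and put $\tau=\sigma\gamma_+(q^1-c)/2$. Let $\bar w$ be the constant word with the same current price as $w$. On $I_w$, define
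$$\tilde g_t=\tau\,\frac{\pi_t(w)-\pi_t(\bar w)}{p_t-c}.$$
This vanishes for both constant words, so it is well defined. Its absolute value is at most $\sigma\gamma_+/2$. Interpolate linearly between the intervals and extend by constants outside them. The resulting function is $\gamma_+$-Lipschitz, so $g_t=\bar g+\tilde g_t$ is nonincreasing and $G$-Lipschitz.

With $w_t$ denoting the window at time $t$, the total profit is
$$\sum_t(p_t-c)f_t(p_t)-\Gamma\sum_tx_t-\tau\sum_t\pi_t(\bar w_t)+\tau\sum_t\pi_t(w_t).$$
Each $x_t$ is affine in the prices, and $\bar w_t$ depends only on $p_t$. The two middle sums are therefore sums of functions of single prices. Choose the $f_t$ to cancel them, and add to each $f_t$ a multiple of $1/(p_t-c)$ that makes demand positive. The total profit becomes a constant plus $\tau\sum_t\pi_t(w_t)$.

Thus a formulation with guarantee 1 and tolerance $\varepsilon$ yields one of the same size for general memory-$m$ tables in $[0,1]$, with tolerance $\varepsilon/\tau$.

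**Lower bounds.** Fix $\eta_0>0$ and take the largest $m$ with $\varepsilon/\tau\le\eta_0$. Since $\tau=\Theta(\theta^m)$, we have $m=\log_{1/\theta}(1/\varepsilon)-O(1)$ and $T/m\to3$.

On the cyclic horizon, apply (6) with $Q=2$, $S=0$, $\rho=1$ and the tolerance $\eta_0$ belonging to $N$. The size is at least $2^{(2-15/N-o(1))m}$ for every large $N$. Hence it is at least $\varepsilon^{-2d_\theta+o(1)}$.

On the open horizon, choose three disjoint blocks of length $\lfloor(m+1)/3\rfloor$ in the window $W_{m+1}$. Treat them as three variables with $b=2^{\lfloor(m+1)/3\rfloor}$ values each. Any instance whose scopes are the three pairs, and whose total profit lies in $[0,1]$, can be charged to period $m+1$. For these scopes $\rho_2=2/3$. Theorem 1(b), with its tolerance $\eta_0$, gives size $\Omega((b/\log b)^3)=\varepsilon^{-d_\theta+o(1)}$. □
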